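\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Proportional reinsurance as a Giffen good]{Proportional reinsurance as a Giffen good under optimal expected utility of dividend payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether an insurer that maximizes the expected discounted utility of its dividend rate buys less proportional reinsurance when the reinsurer's safety loading $\eta$ goes up. The reserve is a diffusion earning no interest. The utility is any smooth, strictly concave function that vanishes at zero and satisfies the Inada conditions. The answer is negative for all such utilities and all parameters. As $\eta$ starts to rise from the insurer's own loading $\theta$, the ceded proportion $q$ increases with infinite slope at every positive reserve at which cheap reinsurance is bought. What remains of the law of demand is that $\eta(1+q)$ is strictly increasing in $\eta$. Conversely, when the utility, the discount rate and the reserve are free, this is the only restriction on demands in $[0,1)$ at two prices. It is also the only restriction at any finite number of prices as long as $\eta(1+q)\le 2\theta$, and the constant $2\theta$ is sharp. A numerical example closes the paper.
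\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The joint control of dividends and reinsurance in a diffusion risk model has a long history. For a risk-neutral insurer it was solved by H{\o}jgaard and Taksar \cite{HT} when reinsurance is cheap, and by Taksar and Zhou \cite{TZ} in a model equivalent to non-cheap reinsurance. A recent variant can be found in Kelbert et al.\ \cite{KMM}. Hubalek and Schachermayer \cite{HS} maximized the expected utility of the dividend rate, and Liang and Palmowski \cite{LP} added proportional reinsurance to that problem for power utility. The latter authors treat the cheap and the non-cheap case side by side. In their numerical comparison the insurer cedes more, and keeps reinsuring up to a higher reserve, when reinsurance is cheap. They explain this by the lower premium.

The purpose of this paper is to find out whether that comparison is a theorem, that is, whether the optimal strategy obeys the law of demand. The law has been proved in several dynamic reinsurance models without dividends, see Brachetta and Ceci \cite{BC}, Kroell et al.\ \cite{KJP} and Hu and Kong \cite{HK}. In one-period models, Mossin \cite{M} showed that insurance is an inferior good under decreasing absolute risk aversion. It may then be a Giffen good, meaning that its demand rises with its price, but only if relative risk aversion exceeds one; see Hoy and Robson \cite{HR} and Briys et al.\ \cite{BDE}. The utilities in \cite{LP} have relative risk aversion below one. All of this suggests that the law of demand should hold. We show that it always fails, and we identify what replaces it. To our knowledge this question has not been studied for the dividend problem.

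We use the model of \cite{LP}. Let $B$ be a standard Brownian motion on a filtered probability space. Claims have mean $a>0$ and volatility $b>0$ per unit time. The safety loadings of the insurer and the reinsurer are $\theta>0$ and $\eta\ge\theta$. Reinsurance is cheap if $\eta=\theta$ and non-cheap otherwise. A strategy $\pi=(q_t,c_t)$ is a progressively measurable pair of a ceded proportion $q_t\in[0,1]$ and a locally integrable dividend rate $c_t\ge0$. The reserve follows
\begin{equation}\label{sde}
dX_t=(\theta-\eta q_t)a\,dt+b(1-q_t)\,dB_t-c_t\,dt,\qquad X_0=x>0 .
\end{equation}
With $\tau=\inf\{t\ge0:X_t<0\}$ and a discount rate $\beta>0$, the value function is
\[
V(x)=\sup_\pi\mathbb E_x\int_0^\tau e^{-\beta s}u(c_s)\,ds .
\]
The following assumption is in force throughout, and ``utility'' always means a function satisfying it.

\begin{assumption}\label{A}
The function $u$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $u(0)=0$, $u''<0$, $u'(0+)=\infty$ and $u'(\infty)=0$.
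\end{assumption}

This covers the CRRA utilities $u(c)=c^p/p$, $p\in(0,1)$, with no condition on the parameters. The optimal ceded proportion is a function $q(x,\eta)$ of the current reserve, which we call the demand. It is positive exactly below a threshold $x^*(\eta)$. A change of $\eta$ is understood as permanent, and demands are compared at the same reserve. We obtain four results.

\begin{enumerate}
\item For $0<x\le x^*(\theta)$, the derivative $\partial_\eta q(x,\eta)$ is positive and of exact order $\log(1/(\eta-\theta))$ as $\eta\downarrow\theta$. So reinsurance is a Giffen good near the cheap price (Theorem \ref{thm:cheap}).
\item The effect is not confined to such prices. For any $\eta_1\in(\theta,2\theta)$, the threshold increases on all of $[\theta,\eta_1]$ once $\beta$ is small enough (Theorem \ref{thm:patient}).
\item For every $x>0$, the function $\eta(1+q(x,\eta))$ is strictly increasing on $[\theta,\infty)$ (Theorem \ref{thm:law}).
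\item If $u$, $\beta$ and $x$ are free, this monotonicity characterizes the possible demands in $[0,1)$ at two prices. It does so at any finite number of prices provided that $\eta(1+q)\le2\theta$. For three prices the bound $2\theta$ cannot be raised (Theorem \ref{thm:inverse}).
\end{enumerate}

Section \ref{sec:hjb} prepares a description of the optimal strategy. Sections \ref{sec:non} and \ref{sec:cheap} deal with non-cheap reinsurance and with the cheap limit. Section \ref{sec:inv} contains the converse results. A numerical example is given in Section \ref{sec:num} and conclusions in Section \ref{sec:con}.

\section{HJB equation}\label{sec:hjb}

We write
\[
m=\theta a,\quad \mu=\eta a,\quad \delta=\mu-m,\quad \kappa=\frac{\mu^2}{2b^2},\quad
\alpha=1+\frac\beta\kappa,\quad \rho=1-\frac1\alpha=\frac{\beta}{\kappa+\beta}.
\]
The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
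\max_{0\le q\le1,\,c\ge0}\Big\{(m-\mu q-c)v'+\tfrac12b^2(1-q)^2v''+u(c)\Big\}=\beta v,\qquad v(0+)=0 .
\end{equation}
We solve it by the substitution $v'(g(\xi))=e^{-\xi}$. This device is classical, see Karatzas et al.\ \cite{KLSS} and \cite{TZ}, and it is used in \cite{LP} below the threshold. Here we need it on the whole half-line.

Put $\gamma(\xi)=(u')^{-1}(e^{-\xi})$. Then $\gamma'>0$ and $\gamma$ maps $\mathbb R$ onto $(0,\infty)$. Put also
\begin{equation}\label{psi}
\psi(\xi)=\max_{c\ge0}\{e^\xi u(c)-c\}=e^\xi u(\gamma(\xi))-\gamma(\xi)=\int_{-\infty}^\xi e^{\xi-s}\gamma(s)\,ds .
\end{equation}
The last equality holds because $e^{-\xi}\psi$ has derivative $e^{-\xi}\gamma$ and lies in $[0,u(\gamma)]$, so that it vanishes at $-\infty$. For $k>0$ define
\[
R_\mu(k)=\begin{cases} b^2/(2k),&k\le\mu/2,\\ (\mu-k)/\kappa,&k\ge\mu/2,\end{cases}
\qquad F_\mu(k)=m-k+\beta R_\mu(k).
\]
The second branch of $R_\mu$ is tangent to the first, so $R_\mu(k)\le b^2/(2k)$. For $0<k<\mu$,
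\begin{equation}\label{cost}
\min_{0\le q\le1}\Big\{\mu q+\frac{b^2(1-q)^2}{2R_\mu(k)}\Big\}=k,
\quad\text{with unique minimizer } q=\Big(\frac{2k}{\mu}-1\Big)^+ .
\end{equation}
The function $F_\mu(k)$ is $C^1$ in $(k,\mu)$, and
\begin{equation}\label{F}
F_\mu'\le-\alpha,\qquad \partial_\mu F_\mu(k)=(\alpha-1)\Big(\frac{2k}\mu-1\Big)^+,\qquad
F_\mu(k)=\alpha(\mu-k)-\delta\ \text{ for }k\ge\frac\mu2 .
\end{equation}
Thus $F_\mu$ is a decreasing bijection of $(0,\infty)$ onto $\mathbb R$. Its zero $\bar k$ equals $\mu$ if $\delta=0$ and is smaller than $\mu$ if $\delta>0$. Since $F_\mu(\mu/2)=m-\mu/2+\beta b^2/\mu$, we have $\bar k>\mu/2$ if and only if
\[
\eta<\bar\eta:=\theta+\sqrt{\theta^2+2\beta b^2/a^2}.
\]

\begin{lemma}\label{lem:ode}
The equation
\begin{equation}\label{ode}
k'(\xi)=\gamma(\xi)-F_\mu(k(\xi))
\end{equation}
has exactly one bounded positive solution on $\mathbb R$, and on each right half-line. It satisfies
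\begin{equation}\label{sand}
\gamma(\xi)<F_\mu(k(\xi))\le\gamma(\xi+s)+\mu/s\qquad\text{for all }s>0 .
\end{equation}
In particular $k'<0$, $k(-\infty)=\bar k$ and $k(\infty)=0$. If $\tilde\gamma$ and $\tilde k$ correspond to another utility, then
\begin{equation}\label{stab}
|k(\xi)-\tilde k(\xi)|\le\int_\xi^\infty e^{\alpha(\xi-s)}|\gamma(s)-\tilde\gamma(s)|\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=F_\mu^{-1}\circ\gamma$, so that $0<\ell<\mu$ and $\ell'<0$. Wherever a solution $k$ meets $\ell$, we have $(k-\ell)'=-\ell'>0$. Hence the solution $k_n$ with $k_n(n)=\ell(n)$ stays below $\ell$ to the left of $n$. It is therefore decreasing and exists on $(-\infty,n]$. For $\xi+s\le n$,
\[
\mu\ge k_n(\xi)-k_n(\xi+s)\ge s\,\big[F_\mu(k_n(\xi))-\gamma(\xi+s)\big].
\]
This bounds $k_n$ away from zero on compact sets. Solutions do not cross, so $k_{n+1}<k_n$. The limit $k$ is a positive solution with $k\le\ell$, and it obeys the upper bound in \eqref{sand}. It cannot touch $\ell$, since it would then cross it. This gives the lower bound.

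The difference $d=k-\tilde k$ of two bounded positive solutions satisfies $d'=\tilde\alpha(\xi)d+\gamma-\tilde\gamma$ with a coefficient $\tilde\alpha\ge\alpha$. Integrating from $\xi$ to $\infty$ yields \eqref{stab}, and with it uniqueness.
\end{proof}

Define
\[
r=R_\mu(k),\qquad Q=(2k/\mu-1)^+,\qquad z=m-k+\psi .
\]
The function $r$ is positive and increasing. By \eqref{psi} and \eqref{ode}, $z'=z+\beta r$. So $e^{-\xi}z$ is strictly increasing, and $z>0$ for large $\xi$.

If $\delta>0$, then $z(-\infty)=m-\bar k=-\beta R_\mu(\bar k)<0$, and $z$ has a unique zero $\xi_0$. If $\delta=0$, then $z>0$ everywhere and we put $\xi_0=-\infty$. In this case $e^{-\xi}z$ has a finite limit at $-\infty$, so $e^{-\xi}r$ is integrable there. The limit is zero, because $z=\kappa r+\psi$ near $-\infty$ and $e^{-\xi}\psi\to0$. In both cases, for $\xi>\xi_0$,
\begin{equation}\label{g}
z(\xi)=\beta\int_{\xi_0}^\xi e^{\xi-s}r(s)\,ds,\qquad
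g(\xi):=\int_{\xi_0}^\xi r(s)\,ds=\frac1\beta\Big(z(\xi)-\int_{-\infty}^\xi z(s)^+ds\Big).
\end{equation}
The function $g$ is an increasing bijection of $(\xi_0,\infty)$ onto $(0,\infty)$.

\begin{prop}\label{prop:V}
Let $x=g(\xi)$. Then $V(x)=e^{-\xi}z(\xi)/\beta$ and $V'(x)=e^{-\xi}$. The unique maximizers in \eqref{hjb} are $q(x,\eta)=Q(\xi)$ and $c(x)=\gamma(\xi)$. It is optimal to use them until the reserve hits zero.
\end{prop}

\begin{proof}
Define $v(g(\xi))=e^{-\xi}z(\xi)/\beta$. By \eqref{g}, $v(0+)=0$, $v'=e^{-\xi}$ and $v''=-e^{-\xi}/r$. By \eqref{psi} and \eqref{cost}, the left side of \eqref{hjb} equals $e^{-\xi}(m-k+\psi)=\beta v$, with the stated maximizers.

For any strategy and any $\varepsilon>0$, It\^o's formula shows that
\[
e^{-\beta(t\wedge\tau)}v(X_{t\wedge\tau}+\varepsilon)+\int_0^{t\wedge\tau}e^{-\beta s}u(c_s)\,ds
\]
is a nonnegative local supermartingale. Hence $V(x)\le v(x+\varepsilon)$, and so $V\le v$.

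The maximizers are locally Lipschitz in $x$. With them, \eqref{sde} has a unique solution up to each exit time $T_n$ from $(1/n,n)$, and
\[
v(x)=\mathbb E_x\int_0^{T_n}e^{-\beta s}u(c_s)\,ds+\mathbb E_x\big[e^{-\beta T_n}v(X_{T_n});\,T_n<\infty\big].
\]
Let $\nu>0$ solve $m\nu+b^2\nu^2/2=\beta$. Then $e^{-\beta t+\nu X_t}$ stopped at $T_n$ is a supermartingale, so $\mathbb E_x[e^{-\beta T_n};X_{T_n}=n]\le e^{\nu(x-n)}$. This excludes explosion. It also bounds the last term above by $v(1/n)+v(n)e^{\nu(x-n)}$, which tends to zero since $v$ is concave. By monotone convergence the strategy earns $v(x)$.
\end{proof}

Let $\xi^*$ solve $k(\xi^*)=\mu/2$ if $\eta<\bar\eta$, and let $\xi^*=-\infty$ otherwise. The threshold is $x^*(\eta)=g(\xi^*)$ if $\xi^*>\xi_0$, and $x^*(\eta)=0$ otherwise. The demand lies in $[0,1)$, is strictly decreasing in $x$ on $(0,x^*]$, and vanishes for $x\ge x^*$. If $\eta\ge\bar\eta$, no reinsurance is bought, whatever the utility. If $\eta\le2\theta$, then $z(\xi^*)>0$ and so $x^*>0$.

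\begin{remark}\label{rem:LP}
Let $u(c)=c^p/p$, $\alpha(1-p)>1$ and $\eta<\bar\eta$. The function $h=\beta(r-(\mu-k)/\kappa)$ vanishes for $\xi\le\xi^*$ and is positive for $\xi>\xi^*$. Equation \eqref{ode} reads $(\mu-k)'=\alpha(\mu-k)-\delta-\gamma+h$. Integrating from $\xi\le\xi^*$ to $\infty$, we obtain
\begin{equation}\label{ABD}
g'(\xi)=Ae^{\alpha\xi}+Be^{\xi/(1-p)}+D,\qquad B=\frac{1-p}{\kappa(\alpha(1-p)-1)},\quad D=\frac{\delta}{\kappa+\beta},
\end{equation}
where $A=-\kappa^{-1}\int_{\xi^*}^\infty e^{-\alpha s}h(s)\,ds<0$. The closed forms in \cite[Theorems 7 and 11]{LP} correspond to $A=0$, that is, to ignoring the constraint $q\ge0$. They are therefore not exact, and our proofs do not use them. They can be very good approximations, see Section \ref{sec:num}.
\end{remark}

\section{Non-cheap reinsurance}\label{sec:non}

We now vary $\mu=\eta a$ and keep everything else fixed. A prime on a function of $(\xi,\mu)$ denotes the derivative in $\xi$.

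\begin{lemma}\label{lem:phi}
The function $k$ is $C^1$ in $(\xi,\mu)\in\mathbb R\times[m,\infty)$, and $\phi=\partial_\mu k$ satisfies
\begin{equation}\label{phi}
\phi'=\alpha\phi-(\alpha-1)Q,\qquad \tfrac12\rho\,Q^2\le\phi\le\rho\,Q .
\end{equation}
As $\mu\downarrow m$ we have $\xi_0\to-\infty$ and $x^*(\eta)\to x^*(\theta)$, and $g$ and $g^{-1}$ converge locally uniformly to their values at $\mu=m$.
\end{lemma}

\begin{proof}
On a right half-line where $k(\cdot,m)\le m/2$, this function solves \eqref{ode} for every $\mu\ge m$. By uniqueness it equals $k(\cdot,\mu)$ there. So $k(\cdot,\mu)$ solves an initial value problem with a $C^1$ right side and data independent of $\mu$. It is thus $C^1$, with $\phi'=-F_\mu'(k)\phi-(\alpha-1)Q$ and $\phi=0$ for large $\xi$. It follows that $\phi=0$ for $\xi\ge\xi^*$. For $\xi\le\xi^*$ we have $F_\mu'(k)=-\alpha$. This proves the equation, and
\[
\phi(\xi)=(\alpha-1)\int_0^\infty e^{-\alpha s}Q(\xi+s)\,ds .
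\]
The upper bound follows since $Q$ is nonincreasing. By \eqref{F} and \eqref{ode}, $(1-Q)'\le\alpha(1-Q)$ for $\xi\ne\xi^*$. Hence $Q(\xi+s)\ge(1-(1-Q(\xi))e^{\alpha s})^+$, and
\[
\phi\ge\rho\,[Q+(1-Q)\log(1-Q)]\ge\tfrac12\rho\,Q^2 .
\]
As $\mu\downarrow m$, the function $z$ increases to the positive function $z(\cdot,m)$. So $\xi_0\to-\infty$, and $g$ converges pointwise by \eqref{g} and monotone convergence. The remaining claims follow because $g$ and $k$ are continuous and strictly monotone in $\xi$.
\end{proof}

For a fixed reserve $x$ let $\xi=g^{-1}(x)$, and put
\[
K=k(\xi),\qquad L=\xi-\xi_0=\log\frac{V'(0+)}{V'(x)},\qquad \Phi=\Phi(\xi)=\int_{\xi_0}^\xi\phi(s)\,ds .
\]
Since $r=-V'/V''$, formula \eqref{cost} shows that $K$ is the total cost of risk. It is the loading paid to the reinsurer plus the Arrow--Pratt premium of the retained risk. Note that
\begin{equation}\label{Kq}
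\mu(1+q(x,\eta))=\max\{2K,\mu\}.
\end{equation}

\begin{prop}\label{prop:slutsky}
Let $\eta>\theta$. At a fixed $x>0$,
\begin{equation}\label{dK}
\partial_\mu K=\lambda\Phi+(1-\lambda)\phi,\qquad \partial_\mu L\le\frac{\phi}{\beta r},\qquad\text{where }\ 
\lambda=\frac{|k'|}{\beta r}=1-\frac{\gamma+k-m}{\beta r}
\end{equation}
and all functions are evaluated at $\xi$. If $x\le x^*$, then for some $\omega\in[0,1]$
\begin{equation}\label{wealth}
\frac{\Phi-\phi}{\beta}=\frac{1}{\kappa+\beta}\Big(L-\frac{\mu x}{b^2}-\omega\Big).
\end{equation}
Moreover, for $0<x<x^*$,
\begin{equation}\label{slutsky}
\partial_\mu q=|\partial_xq|\,\frac{\Phi-\phi}{\beta}-\frac{1+q-2\phi}{\mu},
\qquad
\frac{dx^*}{d\mu}=\frac{\Phi(\xi^*)}{\beta}-\frac{b^2}{2\mu|k'(\xi^*)|}.
\end{equation}
\end{prop}

\begin{proof}
We have $\partial_\mu z=-\phi$ and $z'(\xi_0)=\beta r(\xi_0)>0$. So $\xi_0$ is $C^1$ and nondecreasing in $\mu$. Since $z(\xi_0)=0$, formula \eqref{g} gives $\beta\,\partial_\mu g=\Phi-\phi$. At a fixed $x$ we get $\partial_\mu\xi=(\phi-\Phi)/(\beta r)$, and \eqref{dK} follows. The second expression for $\lambda$ is \eqref{ode}.

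For $\xi\le\xi^*$ we have $1-Q=\mu r/b^2$, so $\int_{\xi_0}^\xi Q=L-\mu x/b^2$. Integrating the equation in \eqref{phi} over $[\xi_0,\xi]$ gives \eqref{wealth} with $\omega=\phi(\xi)+\phi(\xi_0)/(\alpha\rho)$. Here $0\le\omega\le\rho+1/\alpha=1$.

The first formula in \eqref{slutsky} follows from $q=2K/\mu-1$ and $|\partial_xq|=2\beta\lambda/\mu$. For the second, differentiate $x^*=g(\xi^*)$ and $k(\xi^*)=\mu/2$, and use $\phi(\xi^*)=0$ and $r(\xi^*)=b^2/\mu$.
\end{proof}

The first formula in \eqref{slutsky} plays the role of a Slutsky equation. Its second term is the substitution effect at a fixed marginal value $V'$, and it lies in $(-2/\mu,0)$. Its first term is a wealth effect. By \eqref{wealth}, a higher price acts like a loss of reserve whenever capital is worth much more near ruin than at $x$. The wealth effect can have either sign, but it cannot be very negative. This is our first main result.

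\begin{theorem}\label{thm:law}
Under Assumption \ref{A}, for every $x>0$ the function $\eta\mapsto\eta(1+q(x,\eta))$ is strictly increasing on $[\theta,\infty)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:phi}, $K$ is continuous at $\mu=m$. In view of \eqref{Kq}, it suffices to show for $\mu>m$ that $\partial_\mu K\ge0$, with strict inequality when $q>0$. If $q=0$, then $\phi(\xi)=0$ and $\partial_\mu K=\lambda\Phi\ge0$.

Let $q>0$, so that $\xi_0<\xi<\xi^*$. Since $\phi'\le\alpha\phi$, we have $\phi(s)\ge e^{\alpha(s-\xi)}\phi(\xi)$ for $s\le\xi$. Therefore $\Phi\ge E\phi$, where
\[
E(\xi)=\frac{1-e^{-\alpha(\xi-\xi_0)}}{\alpha}<1 .
\]
Now \eqref{dK} gives
\[
\beta r\,\partial_\mu K\ge\phi\,G,\qquad G:=-k'E+\gamma+k-m .
\]
On $[\xi_0,\xi^*)$ we have $k''=\gamma'+\alpha k'$ and $E'=1-\alpha E$. Hence
\[
G'=-(\gamma'+\alpha k')E-k'(1-\alpha E)+\gamma'+k'=\gamma'(1-E)>0 .
\]
The boundary condition $z(\xi_0)=0$ gives $G(\xi_0)=\gamma(\xi_0)+\psi(\xi_0)>0$. So $G(\xi)>0$. Since $\phi(\xi)>0$ by \eqref{phi}, the proof is complete.
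\end{proof}

Theorem \ref{thm:law} limits how fast the demand can fall. Our second main result shows that it can rise abruptly.

\begin{theorem}\label{thm:patient}
Fix $a,b,\theta$ and a utility satisfying Assumption \ref{A}. Put $S(\eta)=2b^2(\eta-\theta)/(a\eta^2)$.
\begin{enumerate}
\item[(i)] For every $\eta_1\in(\theta,2\theta)$ and all sufficiently small $\beta$, the threshold $x^*$ is strictly increasing on $[\theta,\eta_1]$.
\item[(ii)] For $\eta\in[\theta,2\theta)$ and $s>0$, as $\beta\downarrow0$,
\[
\frac{x^*(\eta)}{\log(1/\beta)}\to S(\eta),\qquad
q\big(s\log(1/\beta),\eta\big)\to
\begin{cases}0,&S(\eta)<s,\\ 2\theta/\eta-1,&S(\eta)>s.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma(\zeta)=m$, and for $\xi\le\zeta$ put
\[
k_0(\xi)=\int_\xi^\zeta e^{\xi-y}(m-\gamma(y))\,dy=m+\psi(\xi)-u(m)e^\xi .
\]
Both expressions solve $k_0'=k_0-m+\gamma$ and vanish at $\zeta$. We have $k_0(-\infty)=m$. For $\xi<\zeta$ we have $k_0<m-\gamma$, so $k_0'<0$.

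We claim that $d=k-k_0$ satisfies
\begin{equation}\label{d}
0<d\le\varepsilon:=b\sqrt{\beta/2}\qquad\text{on }(-\infty,\zeta],\text{ for all }\mu\ge m .
\end{equation}
Indeed, $d'=d-\beta r$ and $d(\zeta)=k(\zeta)>0$, so $d>0$. At $\zeta$, \eqref{sand} gives $k<\beta r\le\varepsilon^2/k$, so $d(\zeta)<\varepsilon$. Finally $d'\ge d-\varepsilon^2/d$. If $d$ exceeded $\varepsilon$ at some point, it would keep increasing up to $\zeta$, which is impossible.

(i) The following limits, as $\beta\downarrow0$, are uniform in $\mu\in(m,\eta_1a]$. By \eqref{d}, $\xi^*\to k_0^{-1}(\mu/2)$. Hence
\[
|k'(\xi^*)|\ge m-\mu/2-\gamma(\xi^*)\to|k_0'(k_0^{-1}(\mu/2))|,
\]
which is bounded away from zero. Since $z=u(m)e^\xi-d$, we also have $\xi_0\to-\infty$. Moreover $Q\ge2k_0/(\eta_1a)-1$, and this bound has a positive limit at $-\infty$. By \eqref{phi},
\[
\frac{\Phi(\xi^*)}\beta\ge\frac1{2(\kappa+\beta)}\int_{\xi_0}^{\xi^*}Q^2\to\infty .
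\]
So $dx^*/d\mu\to\infty$ by \eqref{slutsky}. As $x^*$ is continuous at $\theta$, (i) follows.

(ii) Fix $\eta\in(\theta,2\theta)$. Since $F_\mu(k)>0$, we have $\delta/(\kappa+\beta)\le r\le b^2/\mu$ for $\xi\le\xi^*$. By \eqref{g},
\[
\beta\int_{\xi_0}^{\xi^*}e^{-y}r(y)\,dy=e^{-\xi^*}z(\xi^*)\to u(m).
\]
Therefore $\xi_0=\log\beta+O(1)$. Also $r=(\mu-k_0)/\kappa+O(\varepsilon)$ uniformly for $\xi\le\xi^*$. Thus $x^*=\int_{\xi_0}^{\xi^*}r\sim(\delta/\kappa)\log(1/\beta)$, and $\delta/\kappa=S(\eta)$. The case $\eta=\theta$ follows from (i), since $S(\theta+)=0$.

Let $x=s\log(1/\beta)$. If $S(\eta)<s$, then eventually $x>x^*$ and $q=0$. If $S(\eta)>s$, then $x^*-x\to\infty$. As $r\le b^2/\mu$ below $\xi^*$, this forces $g^{-1}(x)\to-\infty$. By \eqref{d}, $K\to m$, and so $q\to2m/\mu-1$.
\end{proof}

The function $S$ increases on $[\theta,2\theta]$. So a patient insurer with a suitable reserve declines reinsurance while it is inexpensive and starts to buy it when it becomes dearer. It then cedes about $2\theta/\eta-1$, which is the proportion that minimizes the ruin probability without dividends, see Schmidli \cite{S}.

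\section{Cheap reinsurance}\label{sec:cheap}

In this section $\beta$ is again fixed and arbitrary, and $\eta\downarrow\theta$. In the statements, $\alpha$ and $\kappa$ denote their values at $\eta=\theta$. By \eqref{wealth}, the size of the wealth effect is governed by
\[
\Lambda(\eta)=\log V'(0+)=-\xi_0 .
\]

\begin{prop}\label{prop:Lambda}
As $\eta\downarrow\theta$,
\[
\frac1\alpha\log\frac1{\eta-\theta}-O(1)\le\Lambda(\eta)\le\log\frac1{\eta-\theta}+O(1).
\]
If $u(c)=c^p/p$, then $\Lambda(\eta)\sim\max\{1-p,1/\alpha\}\log(1/(\eta-\theta))$.
\end{prop}

\begin{proof}
Let $\xi_0$ correspond to $\mu>m$. Since $z(\xi_0,\mu)=0$,
\[
z(\xi_0,m)=\int_m^\mu\phi(\xi_0,\nu)\,d\nu .
\]
For $\nu\in[m,\mu]$ we have $Q(\xi_0,\nu)\ge2k(\xi_0,m)/\mu-1\to1$. By \eqref{phi} the integrand lies between a positive constant and $1$. Hence
\begin{equation}\label{logz}
\log z(-\Lambda,m)=\log(\eta-\theta)+O(1).
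\end{equation}
For $\mu=m$ and $\xi\le\xi^*$ equation \eqref{ode} is linear, and it gives
\[
z(\xi,m)=\psi(\xi)+\frac m2e^{\alpha(\xi-\xi^*)}+\int_\xi^{\xi^*}e^{\alpha(\xi-s)}\gamma(s)\,ds .
\]
So $z(\xi,m)$ is at least a constant times $e^{\alpha\xi}$. It is at most a constant times $e^\xi$, because $e^{-\xi}z$ increases. Together with \eqref{logz} this proves the bounds. In the CRRA case $\gamma=e^{\xi/(1-p)}$ and $\psi=(1-p)\gamma/p$. The last display then gives $\log z(\xi,m)\sim\min\{\alpha,1/(1-p)\}\,\xi$ as $\xi\to-\infty$.
\end{proof}

We can now state the third main result.

\begin{theorem}\label{thm:cheap}
Let Assumption \ref{A} hold and let $0<\varepsilon<x^*(\theta)$. As $\eta\downarrow\theta$,
\[
\frac{dx^*}{d\eta}\sim\frac{a\,\Lambda(\eta)}{\kappa+\beta},\qquad
\partial_\eta q(x,\eta)\sim\frac{a\,\Lambda(\eta)}{\kappa+\beta}\,|\partial_xq(x,\theta)|,
\]
uniformly in $x\in[\varepsilon,x^*(\theta)]$, with the left derivative at $x^*(\theta)$. Both right sides tend to $+\infty$. Consequently there is $\eta_0>\theta$ such that $x^*$ and all the functions $q(x,\cdot)$, $x\in[\varepsilon,x^*(\theta)]$, are strictly increasing on $[\theta,\eta_0]$. If $u(c)=c^p/p$, then for these $x$
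\[
q(x,\eta)-q(x,\theta)\sim\frac{a\max\{1-p,1/\alpha\}}{\kappa+\beta}\,|\partial_xq(x,\theta)|\,(\eta-\theta)\log\frac1{\eta-\theta}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:phi}, the quantities $\xi^*$, $x^*$ and $k'(\xi^*)$ converge to their values at $\theta$, and the last limit is nonzero. At $x=x^*$ we have $\phi=0$ and $L=\Lambda+O(1)$. So \eqref{wealth} and \eqref{slutsky} give the first relation. In particular $x^*(\eta)>x^*(\theta)$ for $\eta$ close to $\theta$.

Thus \eqref{slutsky} applies to all $x\in[\varepsilon,x^*(\theta)]$. Uniformly in such $x$, the point $g^{-1}(x)$ converges. Hence $L=\Lambda+O(1)$, and $|\partial_xq|=2|k'|/(\mu r)$ converges to a continuous positive function. The substitution term is bounded, and the second relation follows. The last assertion follows from Proposition \ref{prop:Lambda} by integration.
\end{proof}

\section{Attainable demand}\label{sec:inv}

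We now ask whether the model implies anything about the demand beyond Theorem \ref{thm:law}. The question is posed for finite data, as in the revealed preference theory of Afriat \cite{Af}.

Fix $a,b,\theta$. A data set consists of prices $\theta\le\eta_1<\dots<\eta_n$ and proportions $q_1,\dots,q_n\in[0,1)$. It is \emph{attainable} if there are a utility $u$, a rate $\beta>0$ and a reserve $x>0$ with $q(x,\eta_i)=q_i$ for all $i$. We write
\[
\mu_i=\eta_ia,\qquad \delta_i=\mu_i-m,\qquad k_i=\frac{\mu_i(1+q_i)}2,\qquad
C_i=F_{\mu_i}(k_i)=m-k_i+\frac{\beta b^2(1-q_i)}{\mu_i}.
\]
Suppose that $u$ and $\beta$ are given and $C_i>0$. Then there is a unique $\zeta_i$ with $k(\zeta_i,\mu_i)=k_i$, and $\gamma(\zeta_i)<C_i$ by \eqref{sand}. With $z_i=z(\cdot,\mu_i)$, put
\[
x_i=\frac1\beta\Big(z_i(\zeta_i)-\int_{-\infty}^{\zeta_i}z_i(s)^+ds\Big).
\]
By \eqref{g}, $x_i>0$ if and only if $z_i(\zeta_i)>0$, and in that case $q(x_i,\eta_i)=q_i$. Our task is to arrange that $x_1=\dots=x_n>0$. We will use the bound
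\begin{equation}\label{dom}
z_i(s)^+\le e^{s-\xi}z_i(\xi)^+\qquad\text{for }s\le\xi .
\end{equation}
If the utility depends on a parameter, and $k$ and $\psi$ are pointwise continuous in it, then $\zeta_i$ and $x_i$ are continuous in it too. This follows from the strict monotonicity of $k$ and $\psi$, the bound \eqref{dom} and dominated convergence.

\begin{prop}\label{prop:many}
Fix $\beta>0$. If $C_1>\dots>C_n>0$, then the data set is attainable with this $\beta$.
\end{prop}

\begin{proof}
We first solve a limiting linear problem. For $c>0$ let $r_i(c)=R_{\mu_i}(F_{\mu_i}^{-1}(c))$. By \eqref{cost}, this is the root $r>0$ of
\[
m+\beta r-\min_{0\le q\le1}\Big\{\mu_iq+\frac{b^2(1-q)^2}{2r}\Big\}=c .
\]
The left side increases in $r$. If $c<C_i$, then $F_{\mu_i}^{-1}(c)>k_i\ge\mu_i/2$, so the unique minimizer is positive. Replacing $\mu_i$ by $\mu_{i+1}$ then strictly raises the minimum. Hence $r_{i+1}(c)>r_i(c)$ for $c<C_i$.

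Put $C_{n+1}=0$. Choose nonzero continuous functions $w_j\ge0$ with compact support in $(C_{j+1},C_j)$, and set
\[
M_{ij}=\int_0^{C_i}r_i(c)w_j(c)\,dc .
\]
The matrix $M$ is upper triangular with positive diagonal, and $M_{i+1,j}>M_{ij}$ for $j>i$. Let $\mathbf 1=(1,\dots,1)$. The vector $t^0=M^{-1}\mathbf 1$ has positive entries, because $t^0_n=1/M_{nn}$ and
\[
M_{ii}t^0_i=\sum_{j>i}(M_{i+1,j}-M_{ij})\,t^0_j\qquad\text{for }i<n .
\]
Let $T\subset(0,\infty)^n$ be a closed ball centered at $t^0$. For $t\in T$ and $N\ge1$ define a utility by
\[
u(0)=0,\qquad u'(c)=c^{-1/2}\exp\Big(N\int_c^\infty w\Big),\qquad w=\sum_jt_jw_j .
\]
Then $\Xi:=\gamma^{-1}=-\log u'$ has derivative $1/(2c)+Nw(c)$. We have $\gamma(\xi)=e^{2\xi}$ whenever $e^{2\xi}\ge C_1$, regardless of $t$. So by \eqref{psi} and \eqref{stab} each $x_i$ is continuous in $t$.

We claim that $x_i/N\to(Mt)_i$ uniformly on $T$. It suffices to prove this as $N\to\infty$ along an arbitrary convergent sequence of points $t$. The set $\{w>0\}$ does not depend on $t$. For $c$ in this set, $\Xi'\to\infty$ uniformly near $c$. Hence $\gamma(\Xi(c)+s)\to c$ for each real $s$. By \eqref{sand},
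\[
F_{\mu_i}\big(k(\Xi(c),\mu_i)\big)\to c,\qquad r(\Xi(c),\mu_i)\to r_i(c).
\]
By \eqref{psi}, $\psi(\Xi(c))\ge(e^s-1)\gamma(\Xi(c)-s)$ for every $s>0$, so $z_i(\Xi(c))\to\infty$. Thus, if $w(c)>0$ and $c<C_i$, then eventually $\xi_0<\Xi(c)<\zeta_i$, where $\xi_0$ corresponds to $\mu_i$. In particular $x_i=\int_{\xi_0}^{\zeta_i}r$ for large $N$.

Let $\underline c=\inf\{c:w(c)>0\}>0$. On $[0,\underline c]$ the utility is a multiple of $\sqrt c$, so $\psi(\Xi(\underline c))=\underline c$. By \eqref{g}, the part of the integral below $\Xi(\underline c)$ is at most $(m+\underline c)/\beta$. In the remaining part we substitute $\xi=\Xi(c)$. Using $\gamma(\zeta_i)<C_i$ and $r\le b^2/\mu_i$ below $\zeta_i$, we obtain
\[
\frac{x_i}N=\int_{\underline c}^{C_i}r(\Xi(c),\mu_i)\,\mathbf 1_{\{\xi_0<\Xi(c)<\zeta_i\}}\,w(c)\,dc+O(1/N).
\]
The claim follows by bounded convergence.

Put $f_N(t)=(x_1,\dots,x_n)/N$. For large $N$ the continuous map $t\mapsto t^0-M^{-1}(f_N(t)-Mt)$ sends $T$ into itself. By Brouwer's theorem it has a fixed point. There $f_N(t)=\mathbf 1$, that is, $x_1=\dots=x_n=N$.
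\end{proof}

\begin{prop}\label{prop:two}
If $n=2$ and $k_1<k_2$, then the data set is attainable.
\end{prop}

\begin{proof}
For $N\ge2$ and $t>\delta_1$ take $\beta=N$ and the utility with $u'=\exp(-\gamma^{-1})$, where
\[
\gamma(\xi)=te^{2\xi}+e^{N^2\xi},\qquad\text{so that}\qquad\psi(\xi)=te^{2\xi}+\frac{e^{N^2\xi}}{N^2-1}.
\]
Assumption \ref{A} holds because $u'(c)\sim(t/c)^{1/2}$ as $c\downarrow0$. For large $N$ we have $C_i>0$, and $\alpha>2$ at both prices. So $x_1$ and $x_2$ are defined, and they are continuous in $t$ by \eqref{stab}.

Let $N\to\infty$, with $t$ in a compact set. For fixed $\xi<0$, \eqref{sand} with $s=-\xi$ shows that $F_{\mu_i}(k)=m-k+Nr$ stays bounded. So $r\to0$, which means $k(\xi,\mu_i)\to\mu_i>k_i$. On the other hand $e^{N^2\zeta_i}<C_i=O(N)$. Therefore, uniformly in $t$,
\[
\zeta_i\to0,\qquad z_i(\zeta_i)\to m-k_i+t,\qquad z_i(\xi)\to te^{2\xi}-\delta_i\quad(\xi<0).
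\]
By \eqref{dom} and dominated convergence,
\[
Nx_i\to m-k_i+t-\int_{-\infty}^0(te^{2s}-\delta_i)^+ds,
\qquad
N(x_2-x_1)\to k_1-k_2+\frac12\int_{\delta_1}^{\delta_2}\log^+\frac ty\,dy .
\]
The last limit is negative at some $t_->\delta_1$ and positive at some $t_+>t_-$. So for large $N$ there is $t\in[t_-,t_+]$ with $x_1=x_2$. Finally $m-k_1+t>\mu_1-k_1>0$ on $[t_-,t_+]$. Hence $z_1(\zeta_1)>0$, and thus $x_1>0$, on this whole interval for large $N$.
\end{proof}

For three prices there is a further obstruction. When $\eta(1+q)$ is above $2\theta$, a nearly flat stretch of this function cannot be followed by a jump.

\begin{prop}\label{prop:three}
For every $\Theta>2\theta$ there is a data set with
\[
\eta_1(1+q_1)<\eta_2(1+q_2)<\eta_3(1+q_3)<\Theta
\]
that is not attainable.
\end{prop}

\begin{proof}
Fix $m<k_1<k_3<\min\{3m/2,a\Theta/2\}$ and let $\sigma=k_1-m$. For $0<\varepsilon<\min\{m/10,k_3-k_1\}$ put
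\[
\mu_1=1.5\,m,\quad\mu_2=1.6\,m,\quad\mu_3=\mu_2+\varepsilon,\quad k_2=k_1+\varepsilon,\quad q_i=2k_i/\mu_i-1\in(0,1).
\]
Suppose that these data are attained by some $u,\beta,x$. Then $K=k_i$ at $\mu_i$.

Let $\mu\in[\mu_1,\mu_3]$. Theorem \ref{thm:law} and \eqref{Kq} give $K\ge m+\sigma$, and so $q>1/6$. By \eqref{dK}, $0<\lambda<1$. Next,
\[
\sigma<F_\mu(K)+K-m=\beta r=(\alpha-1)(\mu-K)\le(\alpha-1)m ,
\]
so $\rho\ge\sigma/(m+\sigma)$. By \eqref{phi} we have $\phi_0\le\phi\le1$ on $[\xi_0,\xi]$, where $\phi_0=\sigma/(72(m+\sigma))$. Now \eqref{dK} yields
\[
\phi_0\min\{1,L\}\le\partial_\mu K\le\max\{1,L\},\qquad\partial_\mu L\le1/\sigma .
\]
The constants here do not depend on $u,\beta,x,\varepsilon$.

Over $[\mu_1,\mu_2]$ the function $K$ rises by $\varepsilon$. If $\varepsilon<\phi_0m/10$, then $L<1$ at some point of this interval. Hence $L\le1+m/\sigma$ on $[\mu_2,\mu_3]$, and
\[
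k_3-k_1-\varepsilon\le\varepsilon(1+m/\sigma).
\]
This is false for small $\varepsilon$.
\end{proof}

Together these propositions give the last main result.

\begin{theorem}\label{thm:inverse}
Fix $a,b,\theta>0$. Let $\theta\le\eta_1<\dots<\eta_n$ and $q_1,\dots,q_n\in[0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $n=2$ or $\eta_n(1+q_n)\le2\theta$. Then the data set is attainable if and only if
\[
\eta_1(1+q_1)<\dots<\eta_n(1+q_n).
\]
\item[(ii)] For $n=3$, statement (i) becomes false if $2\theta$ is replaced by any larger number.
\item[(iii)] Fix also $\beta>0$, and let $\eta_n<\bar\eta$. Then all sufficiently small $q_1,\dots,q_n\ge0$ are attainable with this $\beta$. In particular, the set of indices $i$ at which reinsurance is bought can be any subset of $\{1,\dots,n\}$. At prices $\eta\ge\bar\eta$ it is never bought.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (i) is Theorem \ref{thm:law}, and sufficiency for $n=2$ is Proposition \ref{prop:two}. In the other case $k_1<\dots<k_n\le m$. Then $C_1>\dots>C_n>0$ for small $\beta$, and Proposition \ref{prop:many} applies. Part (ii) is Proposition \ref{prop:three}.

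For (iii), if all $q_i=0$, then $C_i=m-\mu_i/2+\beta b^2/\mu_i$ is positive and strictly decreasing in $i$. This remains true for small $q_i$, and Proposition \ref{prop:many} applies again. The final assertion was shown in Section \ref{sec:hjb}.
\end{proof}

\begin{remark}
Let $f\ge0$ be continuous on $[\theta,2\theta]$ with $f(2\theta)=0$. Then $f$ is a uniform limit of demand curves $q(x,\cdot)$ if and only if $\eta(1+f(\eta))$ is nondecreasing. Necessity is Theorem \ref{thm:law}. For sufficiency, apply Theorem \ref{thm:inverse}(i) to the values of $(1-\varepsilon)f$ on a fine grid. Theorem \ref{thm:law} controls the error between the grid points.
\end{remark}

\section{Numerical example}\label{sec:num}

The Giffen effect is already present for the parameters of \cite[Figure 1]{LP}. These are $a=0.03$, $b=0.5$, $\beta=0.1$, $\theta=0.4$ and $u(c)=c^p/p$ with $p=0.01$.

Put $y=Be^{\xi/(1-p)}$ in \eqref{ABD}. If the term $Ae^{\alpha\xi}$ is dropped, we recover the formulas of \cite{LP}:
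\[
x=(1-p)\Big(y-y_0+D\log\frac y{y_0}\Big),\qquad y_0=\frac{pD}{1-p},\qquad 1-q=\frac{\mu(y+D)}{b^2},
\]
with $x=(1-p)y$ in the cheap case. To estimate the dropped term, let $\hat y=b^2/\mu-D$. Since $A<0$, the point where $y=\hat y$ lies below $\xi^*$. Positivity of $g'$ at that point gives
\[
|A|e^{\alpha\xi}\le\frac{b^2}{\mu}\Big(\frac y{\hat y}\Big)^{\alpha(1-p)} .
\]
In the table below $y<0.51$, $\hat y>8$ and $\alpha(1-p)>55$, so this term is below $10^{-60}$. At the reserve $x=0.5$ the retained proportion is as follows.

\begin{center}
\begin{tabular}{c|ccccccc}
$\eta$&0.4&0.5&0.6&0.7&0.8&0.9&1.0\\ \hline
$1-q(0.5,\eta)$, in \%&2.42&1.97&1.65&1.53&1.66&1.99&2.45
\end{tabular}
\end{center}

The two prices compared in \cite{LP} are $\eta=0.4$ and $\eta=0.8$. At the reserve $x=5$ examined there, the dearer contract leads to less reinsurance. At $x=0.5$, the same doubling of the loading cuts the retained proportion by almost a third.

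\section{Conclusions}\label{sec:con}

For every utility satisfying Assumption \ref{A}, proportional reinsurance violates the law of demand near the cheap price. The cause is a wealth effect of size $\log V'(0+)$, which becomes infinite in the cheap limit while the substitution effect stays bounded. The law that does hold is the monotonicity of $\eta(1+q)$. It describes the attainable demand completely for two prices, and for any number of prices in the region $\eta(1+q)\le2\theta$.

We have not characterized the attainable data at three or more prices outside this region, where Proposition \ref{prop:three} shows that further conditions are needed. Interest on the reserve, excess-of-loss contracts and the Cram\'er--Lundberg model are not covered by our proofs and remain to be studied.

\end{document}
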